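# Which events can a joint model use? Information bounds for group sequential trials with a noisy biomarker

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional score fits a joint model for a biomarker and survival without specifying the distribution of the random effects. It discards any event that occurs when the current biomarker value cannot be estimated from the patient's own past visits. Can these events be recovered from the later measurements of the survivors? We prove that they carry no semiparametric information. We assume normal measurement errors, a fixed visit schedule, piecewise polynomial trajectories and a biomarker that affects the hazard, and we allow treatment to change the distribution of the trajectory after baseline.

For a fixed length of follow-up, we show that every distribution-free estimating function with finite variance is a weighted conditional score plus noise. We then determine the efficient information at each interim analysis to first order in the error variance. For linear trajectories with bounded random effects and identical arms, the information is discontinuous: early events are informative when measurements are exact, and cease to be so under any positive error variance.

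**Keywords:** Conditional score, group sequential, joint modelling, measurement error, semiparametric information.

## 1 Introduction

In many survival trials a biomarker, such as the CD4 count, is measured at scheduled visits for as long as the patient lives. Burdon, Hampson and Jennison (2022), BHJ hereafter, bring these measurements into a group sequential test. They use the conditional score of Tsiatis and Davidian (2001), which is valid whatever the distribution of the random effects.

This method has two restrictions. The biomarker value at time $t$ is estimated only from measurements taken up to $t$. Also, with a linear trajectory, a patient joins the risk set only at the second visit, so all earlier deaths are discarded. The second restriction matters most at early interim analyses, when follow-up is short.

We ask whether the discarded events can be recovered. There is reason to expect so. Survivors reveal their slopes later, and weighting them by their inverse survival probabilities should account for the patients who died. With exact measurements and bounded random effects this works (Theorem 4). With normal measurement errors, and under Conditions 1 below, we shall show that no regular method can do it.

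Call a time *estimable* if the true biomarker value at that time has a linear unbiased estimate from the visits made so far. Theorem 1 shows that, for fixed follow-up, every distribution-free estimating function with finite variance reduces to a weighted conditional score over the estimable times. Theorem 2 deduces that events at other times carry no information. This holds even if randomisation is used to equate the baseline distributions in the two arms, provided that the later course of the biomarker is unrestricted. Theorem 3 finds the information to first order in the error variance, and shows that later measurements are useful for reducing noise.

For generalised linear measurement error models, a complete sufficient statistic reduces efficiency questions to conditional scores (Lindsay, 1983; Stefanski and Carroll, 1987). That argument does not carry over, because Tsiatis and Davidian condition on a different statistic at each time. Work on their model has instead produced particular estimators. Wang (2006) adapts the corrected score of Nakamura (1992), and Song (2017) improves it by using later measurements. Zeng and Cai (2005) prove efficiency of maximum likelihood when the random effects are normal.

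The closest general results are in econometrics. Hahn (1994) finds singular information in single-spell mixed proportional hazards models with a Weibull baseline; see also Ridder and Woutersen (2003). Bonhomme, Dano and Graham (2025) characterise the heterogeneity-robust moments for multiple spells. The frailty in those models is constant and is never measured. We know of no earlier result that identifies which parts of follow-up are informative in the joint model.

## 2 Joint modelling

### 2.1 Joint model

Patients are independent and identically distributed, so we omit the patient index. Let $Z$ be the treatment indicator, with $\mathbb P(Z=1)=\pi_1=1-\pi_0\in(0,1)$. Visits are scheduled at times $0=v_1<\dots<v_m\le\tau$ after entry. For a random effect $b\in\mathbb R^p$ and a known function $f$, the true and measured biomarker values are
$$X(t)=b^Tf(t),\qquad W_j=X(v_j)+\epsilon_j .$$
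BHJ mainly consider $f(t)=(1,t)^T$. Given $(b,Z)$, the failure time $F$ has hazard
$$\lambda(t,b)=h_0(t)\exp\{\gamma X(t)+\eta Z\},$$
and we write $\Lambda(s,t;b)=\int_s^t\lambda(u,b)\,du$. The errors $\epsilon_j$ are independent $N(0,\sigma^2)$ variables, independent of $(Z,b,F)$.

At analysis $k$, the maximum follow-up is $\tau=\tau_k$. The censoring time $C=C(k)\in[0,\tau]$ is independent of all the other variables, and $\mathbb P(C\ge t)>0$ for $t<\tau$. Put $T=\min(F,C)$, $\delta=\mathbb I\{F\le C\}$ and $\mathbf W_t=(W_j:v_j\le t)$. The data are $O=(Z,C,T,\delta,\mathbf W_T)$. We use the processes
$$Y(t)=\mathbb I\{T\ge t\},\qquad N(t)=\delta\,\mathbb I\{T\le t\},\qquad dM(t)=dN(t)-Y(t)\lambda(t,b)\,dt .$$
Expectation given $b$ and $Z$ is denoted by $\mathbb E_b$.

**Conditions 1.**

1. The function $f$ is piecewise polynomial with finitely many pieces, and its first coordinate is $1$.
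2. We have $\gamma\ne0$, the value $\sigma>0$ is known, and $h_0$ is bounded away from $0$ and $\infty$ on $[0,\tau]$.
3. In each arm $b$ has a density, and $\mathbb E\,e^{c|b|}<\infty$ for every $c$.

These conditions hold throughout, except that Section 3.3 also considers $\sigma=0$. The set of estimable times is
$$\mathcal E=\{t\in[0,\tau]:f(t)\in V_t\},\qquad\text{where } V_t=\operatorname{span}\{f(v_j):v_j\le t\}.$$
For linear trajectories, $\mathcal E=\{0\}\cup[v_2,\tau]$.

### 2.2 Weighted conditional scores

For $t\in\mathcal E$, let $\hat X(t)=\mathbf a_t^T\mathbf W_t$ be the least squares estimate of $X(t)$, and put $\theta(t)=|\mathbf a_t|^2$. For a function $q$ of $\mathbf W_t$, define
$$(\mathcal L_tq)(\mathbf w)=h_0(t)\exp\{\gamma\mathbf a_t^T\mathbf w-\gamma^2\sigma^2\theta(t)/2+\eta Z\}\,q(\mathbf w-\gamma\sigma^2\mathbf a_t).$$
Completing the square in the normal density gives
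$$\mathbb E_b(\mathcal L_tq)=\lambda(t,b)\,\mathbb E_b\,q,\qquad \mathbb E_b|\mathcal L_tq|=\lambda(t,b)\,\mathbb E_b|q|.\tag{1}$$
A *weighted conditional score* is a statistic
$$U(q)=\int_{\mathcal E}\{q_t(\mathbf W_t)\,dN(t)-Y(t)(\mathcal L_tq_t)(\mathbf W_t)\,dt\},$$
where $\int_{\mathcal E}\mathbb E_b|q_t|\,dt<\infty$ for all $b$. By (1),
$$\mathbb E_b\{U(q)\mid C,T,\delta\}=\int_{\mathcal E}(\mathbb E_b\,q_t)\,dM(t),\tag{2}$$
so $\mathbb E_bU(q)=0$ for every $b$.

Let $Q(t)=(X(t),Z)^T$, and define the bounded function
$$\bar Q(t)=\frac{\mathbb E\{Q(t)\lambda(t,b)\mathbb I(F\ge t)\}}{\mathbb E\{\lambda(t,b)\mathbb I(F\ge t)\}}.$$
The weights $q_t=(\hat X(t)+\gamma\sigma^2\theta(t),Z)^T-\bar Q(t)$ give one patient's contribution to the large-sample form of the score of Tsiatis and Davidian.

### 2.3 Analytic continuation of an estimating function

For the rest of Section 2 we fix $Z$ and $(\gamma,\eta,h_0,\sigma)$, and take $C=\tau$. Let $\psi$ be a function of $O$ with $\mathbb E_{b^*}\psi^2<\infty$ for some $b^*$. Write $\psi_t(\mathbf W_t)$ for its value when the event occurs at $t$, and $\psi_\infty(\mathbf W_\tau)$ for its value when $F>\tau$. Put $g(t,b)=\mathbb E_b\psi_t$, $g_\infty(b)=\mathbb E_b\psi_\infty$ and
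$$H(t,b)=\int_t^\tau g(u,b)\lambda(u,b)e^{-\Lambda(t,u;b)}\,du+g_\infty(b)e^{-\Lambda(t,\tau;b)}.\tag{3}$$
Thus $H(t,b)=\mathbb E_b(\psi\mid F>t)$ and $H(0,b)=\mathbb E_b\psi$.

Our first lemma rests on the known fact that estimable functions of a normal mean are entire (see Stefanski, 1989).

**Lemma 1.** *After $\psi$ is modified on a null set, $g(t,\cdot)$, $g_\infty$ and $H(t,\cdot)$ extend to entire functions on $\mathbb C^p$. For some constant $c$ and some $\nu\in L^2[0,\tau]$,*
$$|g(t,b)|\le\nu(t)e^{c|b|^2},\qquad |g_\infty(b)|\le c\,e^{c|b|^2}.\tag{4}$$
*For real $b$, the same bounds hold for $\mathbb E_b|\psi_t|$ and $\mathbb E_b|\psi_\infty|$. The function $g(t,\cdot)$ is invariant under translation by $V_t^\perp$. Finally, $H$ is absolutely continuous in $t$, with*
$$\partial_tH=\lambda\,(H-g)\quad\text{almost everywhere.}\tag{5}$$

*Proof.* Put $x_j=(b-b^*)^Tf(v_j)$. Then
$$g(t,b)=\mathbb E_{b^*}\Big[\psi_t\exp\Big\{\sigma^{-2}\sum_{v_j\le t}(x_j\epsilon_j-x_j^2/2)\Big\}\Big].$$
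For complex $b$, the exponential has second absolute moment $\exp(\sigma^{-2}\sum|x_j|^2)$. Under $b^*$ the density of $F$ is bounded below on $[0,\tau]$, so $\int\mathbb E_{b^*}\psi_t^2\,dt<\infty$. Set $\psi_t=0$ whenever $\mathbb E_{b^*}\psi_t^2=\infty$. The Cauchy–Schwarz inequality gives the bounds for $\psi_t$, and likewise for $\psi_\infty$. Analyticity follows by differentiating under the integral. The invariance is visible in the display, and (5) follows from (3). ∎

The next lemma is the main step. Solving (5) forwards produces factors $e^{\Lambda}$, which grow doubly exponentially in a direction of $b$ that has not yet been measured. The bounds (4) do not allow such growth. The difficulty is to rule out cancellation.

**Lemma 2.** *Suppose that $(t_0,t_1)\subset[0,\tau]$ contains no visit. Let $d\perp V_{t_0}$ be such that $\phi(t)=\gamma d^Tf(t)$ is continuous and positive on $(t_0,t_1)$. Suppose that $H(t_0,b+rd)=H(t_0,b)$ for all real $b$ and $r$. Then, for every real $b$, $H(t,b)$ is constant on $[t_0,t_1]$ and equals $g(t,b)$ almost everywhere there.*

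*Proof.* Fix a real $b$, and write $\lambda(t)=\lambda(t,b)$, $\bar\phi=\sup_{(t_0,t_1)}\phi$ and $d_0=(1/\gamma,0,\dots,0)^T$. For complex $z=x+iy$ and $r$, the hazard at $b+zd_0+rd$ is $e^{z+r\phi(t)}\lambda(t)$. Define
$$R(t,z,r)=H(t,b+zd_0+rd)-H(t_0,b+zd_0),$$
$$J(t,z)=g(t,b+zd_0)-H(t_0,b+zd_0),\qquad \Lambda_r(s,t)=\int_s^te^{r\phi(u)}\lambda(u)\,du.$$
The invariances of $g$ and $H(t_0,\cdot)$ extend to complex arguments. Hence $R(t_0,z,r)=0$ and $\partial_tR=e^{z+r\phi}\lambda(R-J)$ on $(t_0,t_1)$. Solving from each end gives
$$R(t,z,r)=-\int_{t_0}^tJ(u,z)e^{z+r\phi(u)}\lambda(u)\exp\{e^z\Lambda_r(u,t)\}\,du\tag{6}$$
and
$$R(t,z,r)=\int_t^{t_1}J(u,z)e^{z+r\phi(u)}\lambda(u)\exp\{-e^z\Lambda_r(t,u)\}\,du+\exp\{-e^z\Lambda_r(t,t_1)\}R(t_1,z,r).\tag{7}$$

The positive constants $c_1,c_2,\dots$ below do not depend on $t$, $z$ or $r$. By (3) and (4), there is an integrable function $\nu_1$ such that
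$$|J(t,z)|\le\nu_1(t)e^{c_1|z|^2}\qquad(x\le1),\tag{8}$$
$$|R(t_1,z,r)|\le e^{c_1(1+y^2+r^2)}\qquad(|x|\le1,\ \cos y>0,\ r\in\mathbb R).\tag{9}$$
For (8) we use that the hazard at $b+zd_0$ is bounded when $x\le 1$. For (9) we use that the hazard at $b+zd_0+rd$ has positive real part, so the survival factors in (3) have modulus at most one.

*Step 1: growth for real $r$.* Fix $t\in(t_0,t_1)$. Since $\Lambda_r(t,t_1)$ grows exponentially in $r$, there is $r_t\ge2$ such that $e^{-1}\Lambda_r(t,t_1)\ge c_1r^3$ for $r\ge r_t$. Take such an $r$ and $|x|\le1$.

If $\cos y\le0$, then (6) and (8) give $|R|\le e^{c_2(1+y^2)+\bar\phi r}$. If $\cos y>0$, the integral in (7) has the same bound. The last term in (7) is then bounded by the right side of (9), and by $e^{c_1(1+y^2)}$ when $\cos y\ge1/r$. Therefore
$$\log|R(t,z,r)|\le c_3(1+y^2)+\bar\phi r+c_1r^2\,\mathbb I\{0<\cos y<1/r\}.$$
The exceptional set consists of strips of width at most $\pi/(2r)$. A disc of radius one meets at most two of them, so they cover a fraction at most $2/r$ of its area. Since $\log|R|$ is subharmonic in $z$, averaging over the disc centred at $iy$ gives
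$$|R(t,iy,r)|\le e^{c_4(1+y^2)+Lr}\qquad(r\ge r_t),\qquad\text{where } L=\bar\phi+2c_1.\tag{10}$$

*Step 2: a Laplace transform in $r$.* Fix $A>\max(c_1,c_4)$. For a function $\Psi$ of $z$ and real $s$, put
$$\Psi^\sharp(s)=\int_{\mathbb R}\Psi(iy)e^{-Ay^2-isy}\,dy .$$
The integrand is $\Psi(z)e^{Az^2-sz}$ on the imaginary axis. For $s<0$, the bound (8) lets us move the contour for $J$ to $x=s/\{2(A+c_1)\}$. For $s\ge0$ we keep $x=0$. This yields
$$|J^\sharp(t,s)|\le c_5\,\nu_1(t)\exp\{-c_6\min(s,0)^2\}.\tag{11}$$
Expand the last exponential in (6), and use $(e^{jz}J)^\sharp(s)=J^\sharp(s-j)$. We obtain $R^\sharp(t,s,r)=\int e^{rw}\mu_{t,s}(dw)$, where
$$\mu_{t,s}=-\sum_{j\ge1}\int_{t_0<u_1<\dots<u_j<t}J^\sharp(u_1,s-j)\,\Delta_{\phi(u_1)+\dots+\phi(u_j)}\prod_{l=1}^j\lambda(u_l)\,du_l\tag{12}$$
and $\Delta_w$ is the unit mass at $w$. The $j$th term is carried by $(0,j\bar\phi]$. By (11), its total variation is at most
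$$c_7\exp\{-c_6\max(j-s,0)^2\}\,\Lambda_0(t_0,t_1)^{j-1}/(j-1)!\,.$$
Summing over $j$ shows that $\int e^{rw}|\mu_{t,s}|(dw)\le\exp\{c(s)(1+r^2)\}$ for $r\ge0$, with $c(s)$ finite. By (10), $R^\sharp(t,s,r)=O(e^{Lr})$ as $r\to\infty$. Lemma 3 in Appendix 1 now shows that $\mu_{t,s}$ vanishes on $(L,\infty)$, for all $t\in(t_0,t_1)$ and all $s$.

*Step 3: shrinking the support.* The series (12) satisfies
$$\mu_{t,s+1}=\int_{t_0}^t\lambda(u)\,\Delta_{\phi(u)}*\{\mu_{u,s}-J^\sharp(u,s)\Delta_0\}\,du.\tag{13}$$
In particular, $\mu_{t,s}$ is continuous in $t$ in total variation. Let $I$ be an open interval with closure in $(t_0,t_1)$, so that $\phi\ge\varepsilon>0$ on $I$. Suppose, for some $l\ge0$, that $\mu_{t,s}$ vanishes on $(l,\infty)$ for all $t\in I$ and all $s$.

Integrate (13) against each member of a countable, uniformly dense subset of $C_c(l,\infty)$, and differentiate in $t$. For each $s$ and almost every $u\in I$, the measure in braces then vanishes on $(l-\phi(u),\infty)$. On $(0,\infty)$ this measure equals $\mu_{u,s}$. By continuity in $u$, our supposition therefore holds with $\max(l-\varepsilon,0)$ in place of $l$.

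Starting from $l=L$, we reach $l=0$ in finitely many steps. As $\mu_{t,s}$ is carried by $(0,\infty)$, it is zero. Thus $R^\sharp(t,s,0)=0$ for all $s$, and uniqueness of Fourier transforms gives $R(t,0,0)=0$. Since $I$ was arbitrary, $H(\cdot,b)$ is constant on $[t_0,t_1]$. Equation (5) then gives $g=H$ almost everywhere. ∎

### 2.4 All distribution-free estimating functions

**Theorem 1.** *Suppose that Conditions 1 hold, $Z$ is fixed and $C=\tau$. Let $\psi$ be a function of $O$ with $\mathbb E_{b^*}\psi^2<\infty$ for some $b^*$. Let $\mathcal B\subset\mathbb R^p$ have positive Lebesgue measure.*

*(a) If $\mathbb E_b\psi$ depends on $b\in\mathcal B$ only through $X(0)$, then for every $b\in\mathbb R^p$,*
$$\mathbb E_b(\psi\mid T,\delta)=\mathbb E_b\psi+\int_{\mathcal E}\{g(t,b)-H(t,b)\}\,dM(t).\tag{14}$$

*(b) We have $\mathbb E_b\psi=0$ on $\mathcal B$ if and only if $\psi=U(q)+\psi^\circ$, where $U(q)$ is a weighted conditional score and $\mathbb E_b(\psi^\circ\mid T,\delta)=0$ for every $b\in\mathbb R^p$.*

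*Proof.* (a) Let $d\ne0$ be orthogonal to $V_0=\operatorname{span}\{f(0)\}$. By Fubini's theorem, the lines parallel to $d$ that meet $\mathcal B$ in positive length form a set of positive measure. The analytic function $H(0,\cdot)$ is constant on each such line, so its derivative along $d$ vanishes identically. Thus $H(0,\cdot)$ is invariant under $V_0^\perp$.

Divide $[0,\tau]$ at the visits and at the breakpoints of $f$. On each open piece, $V_t=V$ is constant and $f$ is polynomial. Either the piece lies in $\mathcal E$, or $d^Tf$ is a non-zero polynomial for some $d\perp V$. In the second case, divide again at the zeros of $d^Tf$, and choose the sign of $d$ on each part so that $\gamma d^Tf>0$.

We show by induction that $H(t,\cdot)$ is invariant under $V_t^\perp$ at every division point. On a piece in $\mathcal E$, both $\lambda$ and $g$ are invariant under $V^\perp$, so (5) carries the invariance across the piece. On any other piece, Lemma 2 applies and $H$ is constant in $t$. At a visit, $V_t^\perp$ can only shrink. This completes the induction, and shows that $g=H$ almost everywhere outside $\mathcal E$. Finally, (5) gives
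$$\mathbb E_b(\psi\mid T,\delta)=\delta g(T,b)+(1-\delta)H(\tau,b)=H(0,b)+\int_0^\tau(g-H)\,dM,$$
which is (14).

(b) Sufficiency follows from (2). For necessity, analyticity gives $H(0,\cdot)\equiv0$. For $t\in\mathcal E$, define
$$q_t=\psi_t+\sum_{j\ge1}\int_{u_1<\dots<u_j<t,\ u_l\in\mathcal E}\mathcal L_{u_j}\cdots\mathcal L_{u_1}\psi_{u_1}\,du_1\cdots du_j .$$
Here a function of earlier measurements is regarded as a function of the longer vector on which each operator acts. By (1) and Lemma 1, the series converges absolutely in $L^1$ under every $b$, and $\int_{\mathcal E}\mathbb E_b|q_t|\,dt<\infty$. Moreover,
$$\mathbb E_b\,q_t=g(t,b)+\int_{\mathcal E\cap[0,t]}g(u,b)\lambda(u,b)\exp\Big\{\int_{\mathcal E\cap[u,t]}\lambda(s,b)\,ds\Big\}du=g(t,b)-H(t,b).$$
The last equality holds because $\partial_tH=\mathbb I_{\mathcal E}\lambda(H-g)$ and $H(0,b)=0$. Comparing (2) with (14) proves the claim. ∎

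## 3 Information levels in a group sequential trial

### 3.1 An upper bound at each analysis

We now restore censoring. The parameters $\gamma$, $\eta$ and $h_0$ are unknown, as is the distribution of $b$ in each arm. The results hold both with and without the constraint that $X(0)$ has the same distribution in the two arms.

An observed-data score is the conditional mean of the corresponding complete-data score (van der Vaart, 1998, Section 25.5). The scores for $(\gamma,\eta)$, for $h_0$ and for the random effects distribution are therefore
$$\dot\ell=\mathbb E\Big(\int Q\,dM\,\Big|\,O\Big),\qquad \mathbb E\Big(\int w(t)\,dM\,\Big|\,O\Big),\qquad \mathbb E\{\chi(b,Z)\mid O\},$$
where $w$ and $\chi$ are bounded and $\mathbb E(\chi\mid Z)=0$. With or without the constraint, every bounded $\chi$ satisfying $\mathbb E\{\chi\mid X(0),Z\}=0$ is allowed. Let $\mathcal T$ be the closed span of the scores from these $\chi$. In the linear model they describe changes in the distribution of the slope, given the intercept and the arm.

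The efficient information per recruited patient, $\mathcal I_k(\sigma)$, is the variance matrix of the residual of $\dot\ell$ after projection on the closed span of all nuisance scores. Its inverse is a lower bound for the asymptotic variance of regular estimators (van der Vaart, 1998, Chapter 25). A parameter with zero information has no regular root-$n$ estimator (Chamberlain, 1986).

Define
$$\xi=\int_{\mathcal E}\{Q(t)-\bar Q(t)\}\,dM(t),\qquad \mathcal I_k^{\mathcal E}=\operatorname{Var}(\xi).$$
The matrix $\mathcal I_k^{\mathcal E}$ is the information in a Cox analysis that knows the true trajectories but uses only events in $\mathcal E$. Inequalities between matrices refer to the positive semidefinite order.

**Theorem 2.** *Suppose that Conditions 1 hold.*

*(a) If $\mathbb E\int w(t,b,Z)^2Y\lambda\,dt<\infty$, then $\mathbb E(\int_{\mathcal E^c}w\,dM\mid O)\in\mathcal T$.*

*(b) We have $\mathcal I_k(\sigma)\le\mathcal I_k^{\mathcal E}-\mathbb E\operatorname{Var}(\xi\mid O)$.*

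*(c) If $\mathcal E$ has measure zero, the information for $\eta$ is zero, even when $\gamma$ and $h_0$ are known.*

Part (a) says that any local change in the hazard outside $\mathcal E$ can be imitated arbitrarily well by changing the distribution of the trajectories after baseline.

*Proof.* (a) Since $\mathcal T$ is closed, we may take $w$ bounded. Let $\psi$ be a square-integrable function of $O$ orthogonal to $\mathcal T$. Then $\mathbb E(\psi\mid b,Z)$ is almost surely a function of $(X(0),Z)$.

Average $\psi$ over $C$, holding $(Z,b,F,\epsilon)$ fixed. The result $\bar\psi$ is a square-integrable function of the data that would be seen with $C=\tau$, and it has the same mean given $(b,Z)$. As $b$ has a density, Theorem 1(a) applies to $\bar\psi$ in each arm.

Let $\bar M$ be the martingale $M$ for $C=\tau$. Its increments after $C$ have mean zero given $(O,b)$. Hence
$$\mathbb E\Big(\psi\int_{\mathcal E^c}w\,dM\Big)=\mathbb E\Big(\psi\int_{\mathcal E^c}w\,d\bar M\Big)=\mathbb E\Big(\bar\psi\int_{\mathcal E^c}w\,d\bar M\Big)=0.$$
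The last equality uses (14) and the orthogonality of martingale integrals over disjoint sets of times. This holds for every $\psi$ orthogonal to $\mathcal T$, which proves (a).

(b) We have
$$\dot\ell-\mathbb E(\xi\mid O)=\mathbb E\Big(\int_{\mathcal E^c}Q\,dM\,\Big|\,O\Big)+\mathbb E\Big(\int_{\mathcal E}\bar Q\,dM\,\Big|\,O\Big).$$
The components of the first term lie in $\mathcal T$, and those of the second are scores for $h_0$. So $\dot\ell$ and $\mathbb E(\xi\mid O)$ have the same residual. Its variance is at most $\operatorname{Var}\{\mathbb E(\xi\mid O)\}$, which is the stated bound.

(c) By (a), the score for $\eta$ itself lies in $\mathcal T$. ∎

### 3.2 Small measurement error

We now show that the bound in Theorem 2(b) is sharp to first order in $\sigma^2$. We use a corrected score in the sense of Nakamura (1992). Following the idea of Song (2017), it is computed from all of a patient's measurements.

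Let $G=\sum_{v_j\le T}f(v_j)f(v_j)^T$, with Moore–Penrose inverse $G^+$. Put
$$\hat b=G^+\sum_{v_j\le T}f(v_j)W_j,\qquad \tilde X(t)=\hat b^Tf(t),\qquad\tilde\theta(t)=f(t)^TG^+f(t),$$
and define
$$\hat\xi=\int_{\mathcal E}\left\{\binom{\tilde X}{Z}-\bar Q\right\}dN-\int_{\mathcal E}\left\{\binom{\tilde X-\gamma\sigma^2\tilde\theta}{Z}-\bar Q\right\}Yh_0\,e^{\gamma\tilde X-\gamma^2\sigma^2\tilde\theta/2+\eta Z}\,dt .$$
Let $\nabla\xi$ be the $2\times p$ derivative of $\xi$ with respect to $b$, with $(Z,T,\delta)$ and $\bar Q$ held fixed.

**Theorem 3.** *Suppose that Conditions 1 hold and $\mathcal E$ has positive measure. Then, for every $\sigma>0$,*
$$\mathcal I_k(\sigma)\ \ge\ \mathcal I_k^{\mathcal E}\{\operatorname{Var}(\hat\xi)\}^{-1}\mathcal I_k^{\mathcal E}\ >\ 0.\tag{15}$$
*As $\sigma\to0$ with the rest of the model fixed, both matrices in (15) equal*
$$\mathcal I_k^{\mathcal E}-\sigma^2\kappa_k+o(\sigma^2),\qquad\text{where }\kappa_k=\mathbb E(\nabla\xi\,G^+\nabla\xi^T).\tag{16}$$

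*Proof.* Since $X(t)$ has a density in each arm, $\mathcal I_k^{\mathcal E}$ is positive definite. For $t\in\mathcal E\cap[0,T]$ we have $f(t)\in V_T$. Hence $\tilde X(t)=X(t)+\sigma f(t)^T\zeta$, where $\zeta\sim N(0,G^+)$ given $(b,Z,C,T,\delta)$. The normal moment generating function then gives
$$\mathbb E(\hat\xi\mid b,Z,C,T,\delta)=\xi .$$
The variable $\xi$ is uncorrelated with every $\chi(b,Z)$. By the definition of $\bar Q$, it is also uncorrelated with every $\int w(t)\,dM$. Thus $\hat\xi$ is orthogonal to all nuisance scores, and $\mathbb E(\hat\xi\dot\ell^T)=\mathcal I_k^{\mathcal E}$. The matrix Cauchy–Schwarz inequality gives (15).

Now expand $\hat\xi$ in $\sigma$ with $\zeta$ fixed. For $\sigma\le1$,
$$|\hat\xi-\xi-\sigma\nabla\xi\,\zeta|\le c\,\sigma^2e^{c(|b|+|\zeta|)}.$$
The exponential is square integrable, by Conditions 1 and because $G$ takes finitely many values. Therefore $\operatorname{Var}(\hat\xi)=\mathcal I_k^{\mathcal E}+\sigma^2\kappa_k+O(\sigma^3)$, and the middle matrix in (15) has the expansion (16).

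For the opposite bound, condition on $(Z,C,T,\delta)$. Then $\xi$ is a smooth function of $B=G^{1/2}b$, which has a density on $V_T$ that does not depend on $\sigma$. The statistic $G^{1/2}\hat b$ equals $B$ plus $\sigma$ times an independent standard normal vector in $V_T$. The least squares residuals are independent of $(b,\hat b)$. Apply Lemma 4 of Appendix 1, and then Fatou's lemma over $(Z,C,T,\delta)$. For every $u\in\mathbb R^2$ this gives
$$\liminf_{\sigma\to0}\sigma^{-2}\,\mathbb E\operatorname{Var}(u^T\xi\mid O)\ge u^T\kappa_ku .$$
Together with Theorem 2(b) and (15), this proves (16) for $\mathcal I_k(\sigma)$. ∎

### 3.3 No measurement error

We say that the arms are *identical* if $\eta=0$ and $b$ is independent of $Z$. This is the null configuration simulated by BHJ. It describes the true distribution and is not an assumption available to the analyst.

Let $i_k(\sigma)$ be the efficient information for $\eta$ with $\gamma$ as a further nuisance parameter, and let $D_k=\mathbb P(\delta=1,\,T\in\mathcal E)$. With identical arms, $Z$ is independent of all the other variables. The second component of $\xi$ is then $\xi_2=(Z-\pi_1)\int_{\mathcal E}dM$, and $\mathcal I_k^{\mathcal E}$ is diagonal with second entry $\pi_0\pi_1D_k$.

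**Theorem 4.** *Suppose that Conditions 1 hold, with $\sigma=0$ also allowed. Suppose that the trajectories are linear, $v_2<\tau$, $b$ is bounded and the arms are identical. Put $\Lambda_*=\Lambda(0,v_2;b)$. Then $i_k(\sigma)\to\pi_0\pi_1D_k$ as $\sigma\downarrow0$, whereas*
$$i_k(0)\ \ge\ \pi_0\pi_1\left\{D_k+\mathbb P(C\ge v_2)\frac{(\mathbb E\Lambda_*)^2}{\mathbb E(e^{\Lambda_*}-1)}\right\}.\tag{17}$$

*Proof.* The limit follows from Theorem 3. When $\sigma=0$, the vector $b$ is observed whenever $T\ge v_2$. So $\xi_2$ is a function of the data, as is
$$\psi=(Z-\pi_1)\,\mathbb I\{C\ge v_2\}\big(1-\mathbb I\{F\ge v_2\}e^{\Lambda_*}\big)=(Z-\pi_1)\,\mathbb I\{C\ge v_2\}\int_0^{v_2}e^{\Lambda(0,t;b)}\,dM(t).$$
These are martingale integrals over disjoint intervals. They are therefore orthogonal to each other and to every $\chi(b,Z)$. The independent centred factor $Z-\pi_1$ makes them orthogonal to the scores for $\gamma$ and $h_0$ as well. Finally, with $\dot\ell_2$ the score for $\eta$,
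$$\mathbb E(\psi\dot\ell_2)=\pi_0\pi_1\mathbb P(C\ge v_2)\,\mathbb E\Lambda_*,\qquad \mathbb E\psi^2=\pi_0\pi_1\mathbb P(C\ge v_2)\,\mathbb E(e^{\Lambda_*}-1),$$
and $\mathbb E(\xi_2\dot\ell_2)=\mathbb E\xi_2^2=\pi_0\pi_1D_k$. Bessel's inequality gives (17). ∎

For example, if $\Lambda_*\le0.2$ for every patient, the fraction in (17) is at least $0.9\,\mathbb P(F<v_2)$. Among patients with $C\ge v_2$, exact measurements then recover at least 90% of the usual information from early events. With any positive error variance, none is recovered.

## 4 Results

Table 1 lists the times lost under some common trajectory models. The polynomial rows follow from the Vandermonde determinant. For a linear spline with a knot at $c$, the basis function $(t-c)_+$ vanishes at every past visit until the first visit after $c$. Once that visit has occurred, the coefficients in use solve a triangular system.

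| Trajectory | Times outside $\mathcal E$, up to finitely many points |
|---|---|
| Linear | Before the second visit |
| Polynomial of degree $p-1$ | Before visit $p$ |
| Linear spline, with a visit in each segment after its left endpoint | From time $0$, and from each knot, to the next visit |
| Linear spline with a knot at every visit | All times |

*Table 1: Times at which events carry no information.*

In the last row there is no regular root-$n$ estimator of $\eta$, however many visits are scheduled. Being able to interpolate the trajectories of survivors afterwards is not enough.

Now suppose that the arms are identical and $\mathcal E$ has positive measure. Given $O$, the vector $b$ has a density. When $\mathcal E\cap[0,T]$ has positive measure, $\xi_2$ is strictly monotone in the first coordinate of $b$. Hence $\mathbb E\operatorname{Var}(\xi_2\mid O)>0$, and Theorem 2(b) gives
$$i_k(\sigma)<\pi_0\pi_1D_k.\tag{18}$$
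A design that requires total information $\mathcal I_{\max}$ therefore needs more than $\mathcal I_{\max}/(\pi_0\pi_1)$ expected events *at estimable times*. This is the event count of Schoenfeld (1983), with all other events excluded.

To compare the conditional score with the bound, pad each $\mathbf a_t$ with zeros to the length of $\mathbf W_T$. Put $\mathbf s=\int_{\mathcal E\cap[0,T]}\lambda(t,b)\mathbf a_t\,dt$, and let $\Pi$ be the hat matrix for the visits up to $T$. The transposed design matrix maps $\mathbf a_t$ to $f(t)$, so (16) becomes
$$i_k(\sigma)=\pi_0\pi_1\{D_k-\gamma^2\sigma^2\,\mathbb E|\Pi\mathbf s|^2\}+o(\sigma^2).\tag{19}$$

By (2), the treatment component of the conditional score has mean $\xi_2$ given $(b,Z,C,T,\delta)$. The covariance formula for lognormal variables shows that its variance is $\pi_0\pi_1(D_k+\rho_k)$, where
$$\rho_k=\mathbb E\int_{\mathcal E}\int_{\mathcal E}Y(s)Y(t)\lambda(s,b)\lambda(t,b)\{\exp(\gamma^2\sigma^2\mathbf a_s^T\mathbf a_t)-1\}\,ds\,dt .$$
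Its information, the squared covariance with $\dot\ell_2$ divided by the variance, is thus
$$\frac{\pi_0\pi_1D_k^2}{D_k+\rho_k}=\pi_0\pi_1\{D_k-\gamma^2\sigma^2\,\mathbb E|\mathbf s|^2\}+O(\sigma^4).\tag{20}$$

The term $\rho_k$ arises because contributions at different times share measurement errors. It is absent from the matrix $B^{(k)}$ in Theorem 1 of BHJ, whose variance formula gives information $\pi_0\pi_1D_k$ in this setting. By (18), no regular estimator attains that value when $\gamma\sigma\ne0$.

Table 2 compares the losses in (19) and (20) for one patient. The model is linear, visits are at $0,1,2,\dots$, and the patient has constant hazard $\lambda$. Follow-up ends just before the next visit is due.

| Visits completed | $\lVert\mathbf s\rVert^2/\lambda^2$ (conditional score) | $\lVert\Pi\mathbf s\rVert^2/\lambda^2$ (unavoidable) | Ratio |
|---|---|---|---|
| 2 | 2.500 | 2.500 | 1.00 |
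| 3 | 5.375 | 3.333 | 1.61 |
| 4 | 8.225 | 4.050 | 2.03 |
| 5 | 11.000 | 4.800 | 2.29 |

*Table 2: Contributions to the first-order loss of information, calculated from the least squares weights.*

With four or five visits, ignoring the later measurements more than doubles this patient's contribution to the loss.

## 5 Conclusions

Under Conditions 1, the two restrictions of the conditional score have different status. Confining the risk set to estimable times costs nothing, because events at other times carry no information. Confining the biomarker estimate to past measurements does have a cost. Removing that restriction gives an estimating function that is efficient to first order in $\sigma^2$.

These are large-sample statements about regular procedures. They do not exclude a finite-sample benefit from a slightly biased use of early events, particularly when $\sigma$ is small. They do not cover analyses that assume a parametric distribution for $b$ or the same distribution of $b$ in both arms, nor designs with random visit times.

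For a fixed $\sigma$ we have upper and lower bounds on the information, but no closed form. The weights in Theorem 1(b) are shown to be integrable, and we do not know whether they can always be taken square integrable.

## Appendix 1

### Two auxiliary lemmas

The first lemma uses the Phragmén–Lindelöf argument familiar from the uncertainty theorem of Hardy (1933).

**Lemma 3.** *Let $\mu$ be a finite complex measure on $[0,\infty)$, and put $\Phi(r)=\int e^{rw}\mu(dw)$. Suppose that, for positive constants $c_0,c,L$ and all $r\ge0$,*
$$\int e^{rw}|\mu|(dw)\le c_0e^{cr^2}\qquad\text{and}\qquad|\Phi(r)|\le c_0e^{Lr}.$$
*Then $\mu$ vanishes on $(L,\infty)$.*

*Proof.* The function $\Phi$ is entire, and $|\Phi(x+iy)|\le c_0\exp\{c\max(x,0)^2\}$. For $\varepsilon>0$, consider $\Phi(r)\exp(-Lr+i\varepsilon r^2)$ in the first quadrant, where $r=x+iy$. Since $|e^{i\varepsilon r^2}|=e^{-2\varepsilon xy}$, this function is bounded by $c_0$ on the real axis and wherever $y\ge cx/(2\varepsilon)$.

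The remaining sector has angle less than $\pi/2$, and the function has order at most two. The Phragmén–Lindelöf principle bounds it by $c_0$ there as well. Let $\varepsilon\to0$, and treat the fourth quadrant in the same way. We obtain $|\Phi(x+iy)|\le c_0e^{L\max(x,0)}$ on $\mathbb C$.

By the Paley–Wiener–Schwartz theorem (Hörmander, 1990, Theorem 7.3.1), an entire function with this bound is the Laplace transform of a distribution supported in $[0,L]$. By uniqueness of Fourier transforms, that distribution is $\mu$. ∎

The second lemma is a form of the small-noise asymptotics for minimum mean squared error (see Wu and Verdú, 2011).

**Lemma 4.** *Let $B$ have a density $p$ on a Euclidean space, and let $\zeta$ be an independent standard normal vector. If $u$ is continuously differentiable and $\mathbb E\,u(B)^2<\infty$, then*
$$\liminf_{\sigma\to0}\sigma^{-2}\,\mathbb E\operatorname{Var}\{u(B)\mid B+\sigma\zeta\}\ge\mathbb E|\nabla u(B)|^2 .$$

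*Proof.* Let $\varphi$ be the standard normal density and $p_\sigma$ the density of $B+\sigma\zeta$. A variance is half the mean squared difference of two independent copies. The quantity inside the lower limit is therefore
$$\frac12\iiint\left\{\frac{u(y+\sigma s)-u(y+\sigma s')}{\sigma}\right\}^2\frac{p(y+\sigma s)p(y+\sigma s')}{p_\sigma(y)}\varphi(s)\varphi(s')\,ds\,ds'\,dy .$$
Translation is continuous in $L^1$. Hence $p(y+\sigma s)\to p(y)$ in $L^1(dy\,\varphi(s)\,ds)$, and $p_\sigma\to p$ in $L^1$. Any sequence $\sigma\to0$ has a subsequence along which both limits hold almost everywhere. Fatou's lemma on $\{p(y)>0\}$ gives the lower bound
$$\frac12\iiint\{\nabla u(y)^T(s-s')\}^2p(y)\varphi(s)\varphi(s')\,ds\,ds'\,dy=\mathbb E|\nabla u(B)|^2 .\qquad∎$$
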